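# Random scale perturbation of an AR(1)-process with an imaginary coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Gaussian AR(1) process with coefficient $a$ is observed through a symmetric multiplicative noise, the likelihood is an analytic function of $a^2$. We ask whether it is still the likelihood of a stationary process when $a^2<0$. This happens for some negative $a^2$ if and only if the marginal density $p$ of the observations satisfies $M=\sup_{t>0}(-tp'(t)/p(t))<\infty$. The model then extends down to $a^2=-\pi^2/(4(M+O(1))^2)$, where $O(1)$ is uniform over all noise distributions. For the noise of Genon-Catalot and Kessler, the endpoint lies between $-0.24$ and $-0.2$. Independence becomes an interior point, around which maximum likelihood is regular.

MSC: primary 60G10, 62M05; secondary 62H05, 62F12.

Keywords: hidden Markov models, multiplicative noise, negative dependence, signed measures, heavy tails.

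Running title: An AR(1) with an imaginary coefficient.

## 1 Introduction

In a hidden Markov model, the parameter set is usually taken to be the set of values for which the hidden chain exists. The statistician only needs the joint densities of the observations, however. These may remain nonnegative at parameter values where the transition kernel of the chain has ceased to be positive.

We study this phenomenon for the model $Z_n=U_n\varepsilon_n$, where $(U_n)$ is a Gaussian AR(1) process with coefficient $a$. Genon-Catalot (2003) found a noise distribution for which the filter is explicit; see also Genon-Catalot and Kessler (2004a) and Comte et al. (2011). Our starting point is the statistical study of Genon-Catalot and Kessler (2004b), referred to below as [GK]. Consistency of maximum likelihood for non compact state spaces was later treated by Genon-Catalot and Larédo (2006) and Douc et al. (2011).

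The likelihood formulae of [GK] contain $a$ only through $\rho=a^2$. Thus the model describes only positive dependence between the sizes $|Z_n|$, and independence is a boundary point. Yet the recursions can be run with $\rho<0$. Do they then compute the likelihood of anything?

Related facts are known in fixed dimension. In the model of [GK], the pair $(Z_1^{-2},Z_2^{-2})$ has a bivariate Lomax distribution, and this family includes negatively dependent members (Sankaran and Nair, 1993). The Clayton copula also extends beyond its mixture representation, but only to the parameter value $-1/(n-1)$ in dimension $n$ (McNeil and Nešlehová, 2009), so that no infinite sequence results. The copulas built on multivariate gamma laws by Bernardoff (2016), which contain the copula of $(Z_1^{-2},\dots,Z_n^{-2})$, are obtained when the mixing law exists. Hidden models with signed transitions appear in Jaeger (2000), and their well known difficulty is to check positivity for observation sequences of every length. We know of no earlier result on the existence of the present process for $\rho<0$.

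We answer the question for every symmetric noise. Let $p$ be the marginal density of the observations and $M=\sup_{t>0}(-tp'(t)/p(t))$. There is a universal constant $C$ such that the process with $a^2=-r$ exists if $\pi/(2\sqrt r)\ge M+C$, and does not exist if $\pi/(2\sqrt r)\le M-C$. In particular, no extension is possible with Gaussian noise, whereas the heavy-tailed noise of [GK] allows one.

Section 2 describes the model. In Section 3, the exact likelihood is continued to negative $\rho$. Section 4 contains the existence theorem and explicit bounds for the model of [GK]. Section 5 deals with maximum likelihood, and Section 6 with Rydén's split likelihood. Open problems are gathered in Section 7. Two proofs are postponed to the Appendix.

## 2 Model and assumptions

Consider
$$Z_n=U_n\varepsilon_n,\qquad U_n=aU_{n-1}+\eta_n, \tag{1}$$
where $(U_n)$ is stationary with variance $\sigma^2$ and the $\eta_n$ are i.i.d. $\mathcal N(0,\beta^2)$. The noise $(\varepsilon_n)$ is i.i.d., independent of $(U_n)$, symmetric and has no atom at $0$. We write $\varepsilon_n=\pm\Gamma_n^{-1/2}$. The law of $\Gamma_n$ on $(0,\infty)$ is known but arbitrary. The parameter is
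$$\theta=(\rho,\sigma),\qquad \rho=a^2,\qquad \beta^2=(1-\rho)\sigma^2. \tag{2}$$
When $\sigma=1$, each $Z_n$ has density
$$p(t)=(2\pi)^{-1/2}\,\mathbb E\big(\Gamma^{1/2}e^{-t^2\Gamma/2}\big), \tag{3}$$
which is positive and smooth for $t\ne0$. We set
$$H(t)=-\frac{tp'(t)}{p(t)},\qquad M=\sup_{t>0}H(t)\le\infty. \tag{4}$$

We call *exponential model* the case studied in [GK], where $\Gamma$ is exponential with parameter $\lambda$. Then the conditional density of $Z_n$ given $U_n=u$ and the marginal density are
$$f_u(z)=\frac{\lambda u^2}{|z|^3}e^{-\lambda u^2/z^2},\qquad p(t)=\frac{\lambda}{(t^2+2\lambda)^{3/2}}, \tag{5}$$
so that $M=3$. More generally, $M=2k+1$ when $\Gamma$ is a Gamma variable with shape $k$. If $M<\infty$, then $p(t)\ge p(1)t^{-M}$ for $t\ge1$. Hence $M=\infty$ whenever the noise has moments of all orders.

## 3 Exact likelihood

### 3.1 Continuation for a general noise

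From now on, $\rho$ ranges over $(-1,1)$ and $\beta$ is defined by (2). Let $\chi(x)=\sum_{k\ge0}x^k/(2k)!$, so that $\chi(y^2)=\cosh y$ and $\chi(-y^2)=\cos y$. For fixed $\sigma$, put
$$k_\rho(u,v)=\frac1{\sqrt{2\pi}\,\beta}\exp\Big(-\frac{v^2+\rho u^2}{2\beta^2}\Big)\,\chi\Big(\frac{\rho u^2v^2}{\beta^4}\Big). \tag{6}$$
This is the average of the two Gaussian densities with variance $\beta^2$ and means $\pm\sqrt\rho\,u$. For $\rho<0$ these means are imaginary, and $k_\rho$ changes sign.

Let $g_1$ be the $\mathcal N(0,\sigma^2)$ density and $g_n(\theta,u)=g_1(u_1)\prod_{j<n}k_\rho(u_j,u_{j+1})$. For $n\ge2$,
$$g_n(\theta,u)=\frac{(2\pi)^{-n/2}}{\sigma\beta^{n-1}}\exp\Big(-\sum_{j=1}^n\frac{c_ju_j^2}{2\beta^2}\Big)\prod_{j<n}\chi\Big(\frac{\rho u_j^2u_{j+1}^2}{\beta^4}\Big), \tag{7}$$
where $c_1=c_n=1$ and $c_j=1+\rho$ otherwise. For $z\in(\mathbb R\setminus\{0\})^n$, define
$$p_n(\theta,z)=\mathbb E\Big(g_n(\theta,\Gamma_1^{1/2}z_1,\dots,\Gamma_n^{1/2}z_n)\prod_{j=1}^n\Gamma_j^{1/2}\Big). \tag{8}$$
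This function is continuous in $(\theta,z)$. For $\rho\ge0$, it is the exact likelihood of (1).

**Definition 3.1.** *The value $\rho\in(-1,1)$ is admissible if $p_n(\theta,z)\ge0$ for all $n$ and all $z$.*

By scaling, admissibility does not depend on $\sigma$.

**Proposition 3.1.** *Let $\rho$ be admissible.*

*1) The $p_n(\theta,\cdot)$ are the joint densities of a strictly stationary and ergodic process. Its law is denoted by $\mathbb P_\theta$.*

*2) Under $\mathbb P_\theta$, the process $(Z_{mn})_n$ has the densities (8) with parameter $(\rho^m,\sigma)$. In particular, $\rho^m$ is admissible.*

*3) For real $s$,*
$$\mathbb E_\theta|Z_1/Z_2|^{is}=\big|\mathbb E|\varepsilon_1|^{is}\big|^2\ \frac{\cosh(s\arcsin\sqrt\rho)}{\cosh(\pi s/2)}. \tag{9}$$

*Proof.* The function $g_n$ is integrable. For $\rho<0$, this follows from (7), since $c_j>0$ and $|\chi|\le1$ on the negative half-line. The product $g_1(u)k_\rho(u,v)$ is symmetric in $(u,v)$. Completing the square gives, for all $\rho,\rho'\in(-1,1)$,
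$$\int k_\rho(u,v)\,dv=1,\qquad \int k_\rho(u,v)k_{\rho'}(v,u')\,dv=k_{\rho\rho'}(u,u').$$
The second integral converges because $(1-\rho)^{-1}+\rho'(1-\rho')^{-1}>0$. The map $g_n\mapsto p_n$ is a linear contraction of $L^1$ which commutes with taking marginals. This proves consistency, stationarity and 2).

The marginal of (7) on two blocks at distance $m$ is
$$g_n(\theta,u)\,g_{n'}(\theta,v)\,k_{\rho^m}(u_n,v_1)/g_1(v_1).$$
The last ratio tends to $1$ as $m\to\infty$. For any $\epsilon>0$, its modulus is at most $2\exp(\epsilon(u_n^2+v_1^2))$ when $m$ is large. By dominated convergence, $\mathbb P_\theta$ is mixing, hence ergodic.

For $\rho=a^2\ge0$, the ratio $U_1/U_2$ is Cauchy with location $a$ and scale $\sqrt{1-a^2}$. Its law is the harmonic measure of the upper half-plane seen from $e^{i\arccos a}$. Evaluating there the bounded harmonic extension of $|x|^{is}$ gives
$$\iint|u/v|^{is}g_2(\theta,u,v)\,du\,dv=\frac{\cosh(s\arcsin\sqrt\rho)}{\cosh(\pi s/2)}.$$
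Both sides are analytic in $\rho\in(-1,1)$, and (9) follows. □

**Remark.** Let $\rho=-r$ be admissible, and suppose that $\log|\varepsilon_1|$ is square integrable. Differentiating (9) twice at $s=0$ gives
$$\mathrm{Cov}_\theta(\log|Z_1|,\log|Z_2|)=-\tfrac12(\operatorname{arsinh}\sqrt r)^2<0.$$
On the other hand, by 2), the observations at even times follow an ordinary model (1), and so do those at odd times.

Let $\mu_t$ be the conditional law of $U_1^2$ given $Z_1=t$ when $\sigma=1$, that is,
$$\int\varphi\,d\mu_t=\frac{\mathbb E\big(\varphi(t^2\Gamma)\,\Gamma^{1/2}e^{-t^2\Gamma/2}\big)}{\mathbb E\big(\Gamma^{1/2}e^{-t^2\Gamma/2}\big)}. \tag{10}$$
With $t_j=\sqrt{c_j}\,|z_j|/\beta$, formulae (7) and (8) become, for $n\ge2$,
$$p_n(\theta,z)=\frac{\prod_jp(t_j)}{\sigma\beta^{n-1}}\int\prod_{j<n}\chi\Big(\frac{\rho\,w_jw_{j+1}}{c_jc_{j+1}}\Big)\prod_{j=1}^n\mu_{t_j}(dw_j). \tag{11}$$

### 3.2 Application to the exponential model

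For positive numbers $d_1,d_2,\dots$, set
$$\xi_0=0,\qquad \xi_j=\frac1{d_j+\xi_{j-1}},\qquad D_n(d_1,\dots,d_n)=\frac1{\xi_1\cdots\xi_n}. \tag{12}$$
The polynomial $D_n$ is Euler's continuant. Define
$$Q_n=(-1)^n\frac{\partial^n}{\partial d_1\cdots\partial d_n}D_n^{-1/2}.$$

**Proposition 3.2.** *In the exponential model, $-r$ is admissible if and only if $Q_n\ge0$ on $[\delta,\infty)^n$ for all $n$, where $\delta=(1-r)/\sqrt r$.*

*Proof.* Integrating successively in $v_1,v_2,\dots$, we get
$$\int_{\mathbb R^n}e^{-\sum_j d_jv_j^2/2}\prod_{j<n}\cos(v_jv_{j+1})\,dv=(2\pi)^{n/2}D_n^{-1/2}.$$
Thus $D_n$ is unchanged when its arguments are reversed. Integrating first in the last variable gives
$$D_{n+1}(d_1,\dots,d_n,y)=y\,D_n(d_1,\dots,d_{n-1},d_n+1/y). \tag{13}$$
Now $p_n=\int g_n\prod_jf_{u_j}(z_j)\,du$. After the substitution $u_j=\beta r^{-1/4}v_j$, we see that for $n\geq 2$ this is a positive multiple of $Q_n(d)$, where
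$$d_j=\big(c_j+2\lambda\beta^2/z_j^2\big)/\sqrt r. \tag{14}$$
The interior $d_j$ range over $(\delta,\infty)$, and $d_1,d_n$ over the smaller interval $(r^{-1/2},\infty)$. So the condition is sufficient.

By (13), $2y^{3/2}Q_{n+1}(d,y)\to Q_n(d)$ as $y\to\infty$. Letting the two extreme arguments of $Q_{n+2}$ tend to infinity shows that the condition is necessary. □

## 4 Main results

### 4.1 Statement of the problem

For $\rho<0$, the integrand of (11) is a product of $n-1$ cosines. We must decide whether its integral is nonnegative for all $n$ and all observations. Up to a bounded error, the answer depends on the noise only through $M$.

**Theorem 4.1.** *There is a universal constant $C$ such that, for every noise distribution and every $r\in(0,1)$, the following holds.*

*i) If $\dfrac{\pi}{2\sqrt r}\ge M+C$, then $-r$ is admissible and all the densities $p_n$ are positive.*

*ii) If $\dfrac{\pi}{2\sqrt r}\le M-C$, in particular if $M=\infty$, then $-r$ is not admissible.*

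The proof occupies Sections 4.2 and 4.3. It uses the following properties of $\mu_t$.

**Lemma 4.1.** *The law $\mu_t$ has mean $H(t)$ and variance $2H(t)-tH'(t)$. If $M<\infty$ and $0\le s<1/2$, then*
$$\int e^{sw}\mu_t(dw)\le(1-2s)^{-M/2},\qquad \int we^{sw}\mu_t(dw)\le\frac M{1-2s}\int e^{sw}\mu_t(dw). \tag{15}$$

*Proof.* By (10), $\int e^{sw}\mu_t(dw)=p(t\sqrt{1-2s})/p(t)$ for all $s<1/2$. The logarithmic derivative of this function of $s$ is $H(t\sqrt{1-2s})/(1-2s)$. All the assertions follow. □

**Corollary 4.1.** *The following are equivalent.*

*1) Some negative $\rho$ is admissible.*

*2) Every $\rho$ in a neighbourhood of $0$ is admissible.*

*3) $M<\infty$, that is, $\mathbb E(U_1^2\mid Z_1)$ is bounded.*

*4) $\sup_{t>0}p(t)/p(2t)<\infty$.*

*Proof.* The first three are equivalent by Theorem 4.1. Since a variance is nonnegative, Lemma 4.1 shows that $H(t)/t^2$ is nonincreasing. Hence
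$$\tfrac38H(t)\le\int_{t/2}^tH(y)\frac{dy}y=\log\frac{p(t/2)}{p(t)}\le M\log2,$$
and 3) is equivalent to 4). □

Condition 3) says that no single observation can push the posterior scale to infinity. Properties of this kind are familiar in Bayesian robustness (see Andrade and O'Hagan, 2006).

### 4.2 Non-existence

**Proposition 4.1.** *If $r\le1/16$ and $M>\pi/(2\sqrt r)+3$, then $p_2$ takes negative values at $\rho=-r$.*

*Proof.* Let $h=\pi/(2\sqrt r)+3$, and choose $t_1$ with $H(t_1)>h$. There is $t_0<t_1$ with $H(t_0)<1$. Otherwise we would have $p(t)\ge t_1p(t_1)/t$ on $(0,t_1]$, and $p$ would not be integrable. Let $t$ be the first point after $t_0$ where $H=h$. Then $H'(t)\ge0$, so $\mu_t$ has mean $h$ and variance at most $2h$.

Let $W,W'$ be independent with law $\mu_t$. By (11), $p_2(\theta,\beta t,\beta t)$ has the sign of $\mathbb E\cos\sqrt{rWW'}$. The product $WW'$ has mean $h^2$ and variance at most $4h^2(h+1)$. The second derivative of $x\mapsto\cos\sqrt x$ at $x=y^2$ is
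$$\frac{1}{4y^3}\int_0^yv\sin v\,dv\le\frac1{12}.$$
Put $y=h\sqrt r=\pi/2+3\sqrt r\le2.33$. Taylor's formula at the mean gives
$$\mathbb E\cos\sqrt{rWW'}\le\cos y+\frac{r^2h^2(h+1)}6=-\sin(3\sqrt r)+\frac{y^2(y+\sqrt r)}6\sqrt r.$$
For $r\le1/16$, the right-hand side is at most $-2.7\sqrt r+2.4\sqrt r<0$. □

*Proof of Theorem 4.1 ii).* Let $-r$ be admissible. If $r\le1/16$, then $M\le\pi/(2\sqrt r)+3$ by Proposition 4.1. If $r>1/16$, let $r'$ be the first of $r^3,r^9,r^{27},\dots$ which is at most $1/16$. Then $r'>16^{-3}$, and $-r'$ is admissible by Proposition 3.1. Hence $M\le32\pi+3<104$. So ii) holds with any $C\ge104$. □

### 4.3 Existence

We write each cosine in (11) as an average of products of functions of one variable. These functions change sign, but the product of any two of them will have a positive integral against every $\mu_t$. A similar device is used to construct local hidden variable models in quantum information (Anwar et al., 2014).

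Euler's product gives
$$\chi(\pi^2x/4)=\prod_{j\ge1}\Big(1+\frac x{(2j-1)^2}\Big)=(1+x)\Big(1+\sum_{m\ge1}\kappa_mx^m\Big),$$
where $\kappa_m$ is the $m$-th elementary symmetric function of $1/9,1/25,\dots$. We have $\kappa_m\le(\pi^2/8-1)^m\le4^{-m}$ and $\kappa_m\le(\pi/2)^{2m}/(2m)!$. Since $(2m)!\ge2^m(m!)^2$, the numbers $b_m=(2^m\kappa_m)^{1/2}$ satisfy
$$b_m\le2^{-m/2},\qquad b_m\le(\pi/2)^m/m!. \tag{16}$$
Let $\mathcal U$ consist of the constant $1$ and the functions $(1\pm x)(1\pm b_mx^m)$, $m\ge1$, with all choices of signs.

**Lemma 4.2.** *There is a universal constant $C_0$ such that, if $M<\infty$ and $N\ge M+C_0$, then for all $t>0$ and all $\varphi,\tilde\varphi\in\mathcal U$,*
$$\frac1{C_0N^2}\le\int(\varphi\tilde\varphi)(w/N)\,\mu_t(dw)\le C_0.$$

*Proof.* Write $x=w/N$. By (16), $|\varphi\tilde\varphi|\le e^{6x}$ for $x\ge0$. By (15), the integral is at most $(1-12/N)^{-N/2}$, which gives the upper bound.

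Write $\varphi\tilde\varphi=(1-x)^iv(x)$, where $i\in\{0,1,2\}$ counts the factors $1-x$. On $[0,5/4]$ we have $b_mx^m\le0.9^m$ and $mb_mx^{m-1}\le m\,0.9^m$. So there are universal constants $b,L>0$ such that $b\le v\le1/b$ and $|v'/v|\le L$ on this interval. Therefore $\varphi\tilde\varphi\ge\psi$ on $[0,5/4]$, where
$$\psi(x)=\begin{cases}b&\text{if }i=0,\\ v(1)(1-x)e^{L(x-1)}&\text{if }i=1,\\ b(1-x)^2&\text{if }i=2.\end{cases}$$
For $i=1$, we have used that $v(x)-v(1)e^{L(x-1)}$ is nonnegative for $x\le 1$ and nonpositive for $x\ge1$.

Suppose that $N\ge M+2L+1$. For $i=2$, Jensen's inequality gives $\int\psi\,d\mu_t\ge b(1-M/N)^2$. For $i=1$, the second inequality of (15) with $s=L/N$ gives
$$\int\psi\,d\mu_t\ge be^{-L}\Big(1-\frac M{N-2L}\Big).$$
In all three cases, $\int\psi\,d\mu_t\ge be^{-L}N^{-2}$.

For $x>5/4$, we have $|\varphi\tilde\varphi-\psi|\le e^{L'x}$ with a universal $L'$. If $N\ge10L'$, the first inequality of (15) with $s=1/10$ yields
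$$\int_{x>5/4}e^{L'x}\,d\mu_t\le e^{5L'/4}e^{-N/8}(5/4)^{N/2}\le e^{5L'/4}e^{-N/100}.$$
This is less than $\frac12be^{-L}N^{-2}$ as soon as $N$ exceeds a universal constant. □

*Proof of Theorem 4.1 i).* Set
$$C=\max(C_0+1,104),\qquad N=M+C,\qquad r_0=\frac{\pi^2}{4N^2}. \tag{17}$$
We treat all $\rho$ with $|\rho|\le r_0$, and put $\tau=\rho/r_0\in[-1,1]$. For $\omega=(m,e_1,e_2,\tilde e_1,\tilde e_2)$, with $m\ge1$ and four signs, define
$$q_\tau(\omega)=2^{-m-4}(1+\tau e_1\tilde e_1)(1+\tau^me_2\tilde e_2),$$
$$\varphi_\omega(x)=(1+e_1x)(1+e_2b_mx^m),\qquad \tilde\varphi_\omega(x)=(1+\tilde e_1x)(1+\tilde e_2b_mx^m).$$
Then $q_\tau$ is a probability distribution. Summing first over the signs, we find
$$\sum_\omega q_\tau(\omega)\varphi_\omega(x)\tilde\varphi_\omega(x')=(1+\tau xx')\sum_{m\ge1}2^{-m}\big(1+b_m^2(\tau xx')^m\big)=\chi(\pi^2\tau xx'/4).$$
With $x_j=w_j/(c_jN)$, the $j$-th factor of the integrand of (11) is exactly $\chi(\pi^2\tau x_jx_{j+1}/4)$. The bound $|\varphi\tilde\varphi|\le e^{6x}$ justifies the use of Fubini's theorem, and we obtain
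$$p_n(\theta,z)=\frac{\prod_jp(t_j)}{\sigma\beta^{n-1}}\sum_{\omega_1,\dots,\omega_{n-1}}\ \prod_{j<n}q_\tau(\omega_j)\prod_{j=1}^nG_j(\omega_{j-1},\omega_j), \tag{18}$$
where
$$G_j(\omega_{j-1},\omega_j)=\int(\tilde\varphi_{\omega_{j-1}}\varphi_{\omega_j})\Big(\frac w{c_jN}\Big)\,\mu_{t_j}(dw),\qquad \tilde\varphi_{\omega_0}=\varphi_{\omega_n}=1.$$
Now $c_jN\ge N-r_0N\ge N-1\ge M+C_0$. By Lemma 4.2, every $G_j$ is positive, and hence so is $p_n$. □

### 4.4 The exponential model

The constant $C$ is too large to be informative when $M=3$. In the model of [GK], the explicit form of the filter gives much better bounds.

**Theorem 4.2.** *In the exponential model, the set of admissible values is an interval $[-r_*,1)$, where $r_*$ does not depend on $\lambda$ and*
$$0.2\le r_*<0.24.$$
*For $\rho\ge-0.2$, all the densities $p_n$ are positive. For admissible $\rho<0$, there is no process $(U'_n)$ independent of the noise such that $(U'_n\varepsilon_n)$ has law $\mathbb P_\theta$.*

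*Proof.* The function $r\mapsto(1-r)/\sqrt r$ is continuous and decreasing. By Proposition 3.2, the admissible set is therefore an interval, closed in $(-1,1)$ and independent of $\lambda$. In Section 8.1 we prove that $Q_n>0$ on $[4/\sqrt5,\infty)^n$, which corresponds to $r=1/5$. In Section 8.2 we prove that $-0.24$ is not admissible.

Finally,
$$\mathbb P_\theta(Z_1^{-2}>y_1,\ Z_2^{-2}>y_2)=\iint e^{-\lambda(y_1u_1^2+y_2u_2^2)}g_2(\theta,u_1,u_2)\,du_1du_2.$$
A finite signed measure is determined by its Laplace transform. If $(U'_n)$ existed, $(|U'_1|,|U'_2|)$ would thus have density $4g_2$ on $(0,\infty)^2$. But $g_2$ changes sign there. □

**Remark.** For $-1/5\le\rho<0$, the exact likelihood is still computed by formulae (22)–(25) and (100)–(104) of [GK], with $\rho$ in place of $a^2$. Indeed, the squared scale parameter stays in $[(1+\rho)\beta^2,\beta^2]$, and the normalizing constants are positive multiples of conditional densities. So these formulae extend by analyticity, by induction on $n$. The mixture coefficients now take both signs.

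## 5 Maximum likelihood near independence

Assume that $M<\infty$. Let $\Theta=[-\bar r,\bar r]\times[\sigma_1,\sigma_2]$, with $0<\bar r<r_0$ (see (17)) and $0<\sigma_1<\sigma_2$. Let $\hat\theta_n$ maximize $L_n(\theta)=p_n(\theta,Z_1,\dots,Z_n)$ over $\Theta$.

Representation (18) has positive terms. This makes available the classical method of conditioning on the infinite past, used in Bickel et al. (1998), Douc et al. (2004) and [GK].

**Theorem 5.1.** *Let $\theta_0$ be interior to $\Theta$. Under $\mathbb P_{\theta_0}$, $\hat\theta_n\to\theta_0$ almost surely, and $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $\mathcal N(0,I(\theta_0)^{-1})$, where $I(\theta_0)$ is positive definite. If $\rho_0=0$, then*
$$I(\theta_0)=\mathrm{diag}(J^2/4,\ J/\sigma_0^2),\qquad J=\mathrm{Var}\,H(|Z_1|/\sigma_0),$$
*and the likelihood ratio statistic for testing $\rho=0$ is asymptotically $\chi^2(1)$.*

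*Proof.* Below, $K$ denotes constants which do not depend on $\theta\in\Theta$, on the observations or on their number. With $p_0=1$, set
$$l_k(\theta)=\log\frac{p_{k+1}(\theta,z_{-k},\dots,z_0)}{p_k(\theta,z_{-k},\dots,z_{-1})\,p(z_0)}.$$

*Step 1: derivatives.* By Lemma 4.2, $1/K\le G_j\le K$. By (10), differentiating $G_j$ in $\theta$ produces powers of $w$ and applies $x\partial_x$ to $\tilde\varphi\varphi$. By (16), $|(x\partial_x)^i(\tilde\varphi\varphi)|\le Ke^{6x}$ for $i\le3$. Hence (15) shows that $\log G_j$ is bounded in $C^3(\Theta)$. The same holds for $\log(p(t_j)/p(z_j))$.

Since $|\tau|\le\bar r/r_0<1$, the derivatives of $\log q_\tau(\omega)$ of orders $1$ to $3$ are bounded uniformly in $\omega$. The terms of the sum in (18) are positive, so its derivatives of order $i\le3$ are at most $Kn^i$ times the sum itself. Consequently,
$$\|l_k\|_{C^3(\Theta)}\le K(k+1)^3.$$

*Step 2: forgetting.* Let $k\ge2$. In (18), sum over all the variables $\omega$ which precede the one linking $z_{-2}$ to $z_{-1}$. This defines a positive measure $\nu_k$ on the latter variable. We get $e^{l_k}=F_0\,\nu_k(F_1)/\nu_k(F_2)$, where the number $F_0$ and the positive functions $F_1,F_2$ do not depend on $k$.

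The measures $\nu_k$ and $\nu_{k+1}$ are the images, under the same $k-2$ kernels $G_j(\omega,\omega')q_\tau(\omega')$, of two measures whose densities with respect to $q_\tau$ lie in $[1/K,K]$. By the theorem of Birkhoff (1957), such a kernel with $1/K\le G_j\le K$ contracts Hilbert's projective metric by a factor $\gamma<1$ which depends only on $K$. Hence $|l_{k+1}-l_k|\le K\gamma^k$.

We now apply the interpolation inequality $\|f\|_{C^2}\le K\|f\|_{C^0}^{1/3}\|f\|_{C^3}^{2/3}$ to $f=l_{k+1}-l_k$. It shows that $l_k$ converges geometrically in $C^2(\Theta)$, uniformly in the observations, to a bounded function $l(\theta,\underline z_0)$ of $\underline z_0=(z_0,z_{-1},\dots)$. Therefore
$$\Big\|\log L_n-\sum_{j=1}^n\log p(Z_j)-\sum_{j=1}^nl(\cdot,\underline Z_j)\Big\|_{C^2(\Theta)}\le K. \tag{19}$$
Moreover, $e^{l(\theta,\underline z_0)}p(z_0)$ is a probability density in $z_0$. By martingale convergence, it is the conditional density of $Z_0$ given its past under $\mathbb P_\theta$.

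*Step 3: consistency.* By Proposition 3.1 and the ergodic theorem in $C^2(\Theta)$, the average $n^{-1}\sum_jl(\cdot,\underline Z_j)$ converges almost surely to $\mathbb E_{\theta_0}l(\cdot,\underline Z_0)$. By Jensen's inequality, this limit is maximal at $\theta_0$, and any maximizer $\theta$ satisfies $l(\theta,\underline Z_0)=l(\theta_0,\underline Z_0)$ almost surely. Then (19) gives $\mathbb P_{\theta_0}\le K\mathbb P_\theta$, and ergodicity gives $\mathbb P_{\theta_0}=\mathbb P_\theta$.

The marginal law determines $\sigma$. Fix $s\in(0,1]$ with $\mathbb E|\varepsilon_1|^{is}\ne0$. The right-hand side of (9) has a positive derivative in $\rho$, so it determines $\rho$. Thus $\theta=\theta_0$, and consistency follows.

*Step 4: asymptotic normality.* Differentiate the identity $\int e^{l}p\,dz_0=1$ twice. We find that $\nabla l(\theta_0,\underline Z_j)$ is a bounded, stationary and ergodic sequence of martingale differences, with covariance matrix $I(\theta_0)=-\mathbb E_{\theta_0}\nabla^2l(\theta_0,\underline Z_0)$.

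Suppose that $I(\theta_0)v=0$. By (19), $|v\cdot\nabla\log L_n(\theta_0)|\le K$ almost surely. Let $f$ be bounded, and let $\bar f_n$ be the average of the $f(Z_j,Z_{j+1})$, $1\le j<n$. By the ergodic theorem,
$$v\cdot\nabla\mathbb E_\theta f(Z_1,Z_2)\big|_{\theta_0}=\mathbb E_{\theta_0}\big((\bar f_n-\mathbb E_{\theta_0}f)\ v\cdot\nabla\log L_n(\theta_0)\big)\longrightarrow0.$$
The left-hand side does not depend on $n$, so it vanishes. Taking $f=|z_1|^{is}$ and $f=|z_1/z_2|^{is}$ gives $v=0$. Hence $I(\theta_0)$ is positive definite. The martingale central limit theorem and Taylor's formula now give the limit laws of $\hat\theta_n$ and of the likelihood ratio.

Finally, at $\rho=0$, formula (6) gives $\partial_\rho k_\rho/k_\rho=\frac12(u^2/\sigma^2-1)(v^2/\sigma^2-1)$. The scores in $\rho$ and $\sigma$ are therefore
$$\frac12\sum_{j<n}(H_j-1)(H_{j+1}-1)\qquad\text{and}\qquad\frac1\sigma\sum_{j\le n}(H_j-1),$$
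where the $H_j=H(|Z_j|/\sigma)$ are i.i.d. with mean $1$. This gives the value of $I(\theta_0)$. □

**Remark.** In the exponential model, $H_j$ is three times the square of a uniform variable on $(0,1)$, so $J=4/5$. Under independence, $\sqrt n\,\hat\rho_n$ converges to $\mathcal N(0,25/4)$. In particular, the maximum over $\Theta$ is attained at an imaginary $a$ with probability tending to $1/2$.

## 6 Rydén's method

The split likelihood of Rydén (1994) multiplies the densities of disjoint blocks. In [GK], it is applied to the exponential model with blocks of length two. Since
$$Q_2(d_1,d_2)=\frac{d_1d_2-2}{4(d_1d_2+1)^{5/2}}$$
and $d_1,d_2$ range over $(r^{-1/2},\infty)$ by (14), the function $p_2$ is a probability density exactly when $\rho\ge-1/2$. This is the known range of the bivariate Lomax family (Sankaran and Nair, 1993).

By Theorem 4.2, more than half of this negative range is lost for the process. For $-1/2\le\rho\le-0.24$, the split likelihood is a product of true densities, although $p_n$ takes negative values for some $n$. On the other hand, Proposition 4.1 and Theorem 4.1 show that pairs locate the threshold to first order when $M$ is large.

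## 7 Concluding remarks and open problems

A randomly scaled AR(1) process can be continued to imaginary coefficients exactly when its marginal density is doubling. The continuation reaches $|a|=\pi/(2(M+O(1)))$. For the Gamma noises with shape $k$ mentioned in [GK], the limit is thus $a^2\sim-\pi^2/(16k^2)$ as $k\to\infty$.

We have not determined $r_*$ exactly. Section 8.2 shows that positivity fails at $r=0.24$ because a negative pole of a continued fraction exceeds all the positive ones in modulus. We conjecture that $r_*$ is the value where this first occurs, which is about $0.239$.

For a general noise, we do not know whether the admissible set is an interval, and we have not tried to optimize $C$. Finally, Theorem 5.1 covers only $|\rho|<r_0$. For the exponential model, its extension to all $\rho>-r_*$ remains open.

## 8 Appendix

### 8.1 The value $-1/5$ is admissible

Let $\delta^2=16/5$, fix $d_1,d_2,\ldots\ge\delta$, and define $\xi_j$ by (12). Put $\Psi_n(y)=Q_n(d_1,\dots,d_{n-1},y)$. By (13), these functions are generated by
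$$\Phi_1(y)=y^{-1/2},\qquad\Psi_n=-\Phi_n',\qquad\Phi_{n+1}(y)=y^{-1/2}\Psi_n(d_n+1/y). \tag{20}$$
We prove the following three statements together, by induction on $n$.

(a) With $T=1/(y+\xi_{n-1})$, we have $\Phi_n(y)=C_nT^{1/2}\Pi_n(T)$, where $C_n>0$ and $\Pi_n(T)=\prod_{A\in\mathcal A_n}(1+AT)$. Here $\mathcal A_n$ is a list of $n-1$ nonzero real numbers. If $n\ge2$, its smallest element is $-\xi_{n-1}$.

(b) Let $S_n^+$ be the sum of the positive elements of $\mathcal A_n$, the largest one being omitted. Let $S_n^-$ be the sum of the moduli of its negative elements. Then $S_n^+\le\xi_{n-1}$ and $S_n^-\le3/\delta$.

(c) $\Psi_n>0$ on $[\delta,\infty)$.

Statement (c) is the desired result. All three are clear for $n=1$. Assume that they hold up to $n$.

*Step 1: (a) and (b) at $n+1$.* Since $-\partial_y=T^2\partial_T$,
$$\Psi_n(y)=\tfrac12C_nT^{3/2}(\Pi_n+2T\Pi_n')=\tfrac12C_nT^{3/2}\prod_B(1+BT).$$
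Apply Rolle's theorem to $|T|^{1/2}\Pi_n(T)$ on each half-line. The $n-1$ numbers $B$ are real, and there are as many of each sign as in $\mathcal A_n$. For a given sign, the moduli in decreasing order interlace:
$$|B_1|\ge|A_1|\ge|B_2|\ge|A_2|\ge\cdots. \tag{21}$$
By (c), every negative $B$ satisfies
$$|B|<\delta+\xi_{n-1}\le\delta+1/\delta=21\delta/16. \tag{22}$$
The first inequality shows in particular that $1+\xi_nB>0$.

At the point $d_n+1/y$, the variable $T$ equals $\xi_nyT'=\xi_n(1-\xi_nT')$, where $T'=1/(y+\xi_n)$. Substituting in (20) gives (a) at $n+1$, with
$$\mathcal A_{n+1}=\{-\xi_n\}\cup\Big\{-\frac{\xi_n^2B}{1+\xi_nB}\Big\}_B. \tag{23}$$

By (21), the negative $B$ other than $B_1$ have moduli at most $\xi_{n-1}$, and the sum of these moduli is at most $S_n^-$. Since $1-\xi_n\xi_{n-1}=d_n\xi_n$,
$$S_{n+1}^+\le\xi_nS_n^-/d_n\le3\xi_n/\delta^2\le\xi_n.$$
Each of the two largest positive $B$ contributes less than $\xi_n$ to $S_{n+1}^-$. By (21), the other positive $B$ have sum at most $S_n^+$. Hence
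$$S_{n+1}^-\le3\xi_n+\xi_n^2\xi_{n-1}\le\frac{3\xi_n}{1-\xi_n\xi_{n-1}}=\frac3{d_n}\le\frac3\delta.$$

*Step 2: (c) at $n+1$.* Fix $y\ge\delta$ and set
$$\xi=\xi_{n-1},\qquad s=\delta\xi,\qquad Y=d_n+\frac1y,\qquad T=\frac1{Y+\xi},$$
$$K=\frac{y(d_n+\xi)}2-1\ \ge\ \frac35+\frac s2.$$
For $A\in\mathcal A_n$ we have $1+AT>0$. Put $\gamma_A=AT/(1+AT)$ and $m=\sum_A\gamma_A$. Then
$$\Psi_n(Y)=C_nT^{3/2}\Pi_n(T)\big(\tfrac12+m\big),$$
$$-\Psi_n'(Y)=C_nT^{5/2}\Pi_n(T)\Big(\big(\tfrac32+m\big)\big(\tfrac12+m\big)+m-\sum_A\gamma_A^2\Big).$$
The first identity and (c) give $m>-1/2$. By (20), $y^{5/2}\Psi_{n+1}(y)=\frac y2\Psi_n(Y)+\Psi_n'(Y)$. Since $y/(2T)=K+3/2$, this has the sign of
$$\Delta=K\big(\tfrac12+m\big)-\tfrac32m-m^2+\sum_A\gamma_A^2.$$
If $-1/2<m\le0$, then $\Delta>0$.

Suppose that $m>0$, and let $A^*>0$ be the largest element of $\mathcal A_n$. The element $-\xi$ contributes $-\xi/Y$ to $m$. By (b), the positive elements other than $A^*$ contribute at most $\xi/(Y+\xi)$. Hence
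$$m\le\gamma_{A^*}-\frac{\xi^2}{Y(Y+\xi)},\qquad\gamma_{A^*}<1. \tag{24}$$
In particular $\sum_A\gamma_A^2\ge m^2+\xi^2/Y^2$, so that
$$\Delta\ge K\big(\tfrac12+m\big)-\tfrac32m+\xi^2/Y^2. \tag{25}$$
There are three cases.

*Case $K\ge1$.* By (25), $\Delta\ge(1-m)/2>0$.

*Case $K<1$, $s\le3/4$.* Let $X=A^*T$. By (22) and (23) at the previous step,
$$X\le\frac{\xi}{\delta+\xi}\cdot\frac{21s}{16-21s}\le\frac15\cdot\frac{21s}{16-21s}.$$
Also $1-K\le2/5-s/2\le(16-21s)/10$. Hence
$$3X(1-K)\le1.26\,s<3/5+s/2\le K.$$
The right-hand side of (25) decreases in $m$, and $m\le X/(1+X)$. Therefore
$$\Delta\ge\frac{K-3X(1-K)}{2(1+X)}>0.$$

*Case $K<1$, $s>3/4$.* Here $K\ge0.975$ and $\delta(Y+\xi)\le y(Y+\xi)=2K+3<5$. So $\xi/(Y+\xi)>3/20$ and $\xi/Y>3/17$. By (24), $m<0.974$. By (25),
$$\Delta\ge0.4875-0.525\times0.974+0.031>0.$$
This completes the induction. □

### 8.2 The value $-0.24$ is not admissible

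Take $\sigma=1$ and $\rho=-0.24$. Put $E_0=1$ and
$$E_n=\int u_1^2\cdots u_n^2\,g_n(\theta,u)\,du=\lim_{z\to\infty}(z^3/\lambda)^np_n(\theta,z,\dots,z),$$
where the limit follows from (5) by dominated convergence. It suffices to show that some $E_n$ is negative.

In the basis of normalized even Hermite polynomials, the kernel $k_\rho$ acts diagonally with eigenvalues $\rho^j$, $j\ge0$. This is a polynomial identity in $\rho$, so it holds for $\rho<0$. Multiplication by $u^2$ is tridiagonal, with diagonal entries $4j+1$ and off-diagonal entries $\sqrt{(2j+1)(2j+2)}$. The number $E_n$ is the $(0,0)$ entry of the $n$-th power of the product of these two matrices. The continued fraction expansion for tridiagonal matrices (see Flajolet, 1980) gives
$$\sum_{n\ge0}\frac{E_n}{x^{n+1}}=\frac1{F_0(x)},\qquad F_j=x-(4j+1)\rho^j-\frac{(2j+1)(2j+2)\rho^{2j+1}}{F_{j+1}}. \tag{26}$$

For $j\ge4$, we have $(4j+1)|\rho|^j<0.057$ and $(2j+1)(2j+2)|\rho|^{2j+1}<0.0003$. So, for complex $x$ with $|x|>0.8$, each map $F_{j+1}\mapsto F_j$ with $j\ge4$ is a uniform contraction of the disc $\{|F-x|\le0.1\}$ into itself. The tail $F_4$ therefore converges uniformly to an analytic function with $|F_4-x|\le0.1$. It follows that $1/F_0$ is meromorphic on $\{|x|>0.8\}$, and that (26) holds for large $|x|$. Explicitly,
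$$F_0=x-1+\frac{0.48}{F_1},\qquad F_1=x+1.2+\frac{0.165888}{F_2},$$
$$F_2=x-0.5184+\frac{0.023887872}{F_3},\qquad|F_3-x-0.18|\le0.004.$$

*There is no pole in $[0.812,\infty)$.* On this half-line $F_3,F_2,F_1$ are positive, so $F_0>0$ for $x\ge1$. On $[0.812,1]$ we have $F_3\le1.184$, hence $F_2\ge x-0.4984$ and
$$F_1\le x+1.2+\frac{0.165888}{x-0.4984}.$$
This convex function is less than $2.55$ at both endpoints. Thus $F_0>-0.188+0.48/2.55>0$.

*There is a pole in $(-1,-0.812)$.* On $[-1,-0.812]$ we have $F_3<0$, $F_2<-1.33$ and $F_1>0.07$, so $F_0$ is continuous. At $x=-1$, we have $F_1<0.2$, hence $F_0>0$. At $x=-0.812$, we find successively
$$F_3\ge-0.636,\qquad F_2<-1.367,\qquad F_1>0.2666,\qquad F_0<-1.812+1.801<0.$$
So $F_0$ vanishes in between.

The power series $\sum_nE_n\zeta^{n+1}$ therefore has a radius of convergence $R$ with $0<R<1/0.812$. If all the $E_n$ were nonnegative, Pringsheim's theorem would make $\zeta=R$ a singular point of its sum. But $1/F_0$ is analytic at $x=1/R>0.812$. Hence some $E_n$ is negative. □
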